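# Triangular Cocycles: When Identifiable Counterfactual Transports Require a Causal Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual cocycle model takes its transports from a transformation group and leaves the noise distribution unrestricted. Triangular monotone maps give a group that is both identifiable and expressive, but they presuppose a causal ordering of the outcomes. Dance and Bloem-Reddy (2024) asked how to dispense with the ordering. We study this question for arbitrary groups of Borel bijections that preserve null sets, with no continuity or smoothness assumptions.

Suppose that identification is stable under small perturbations when the noise is uniform on two points, and that the group can match any two densities to within a fixed total variation error below $1/3$. We prove that the group is then triangular and monotone, almost everywhere, in an essentially unique well-ordered system of Borel coordinates. Consequently, a stable model that treats three or more outcomes symmetrically has worst-case error at least $1/3$.

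If the group contains the coordinatewise location-scale maps, ordinary identifiability for two-point noise suffices. The group is then either triangular for an ordering of the observed outcomes or has worst-case error $1$. Finally, we construct a permutation-symmetric group of Borel maps that has zero worst-case error and is identifiable for every noise law. Stability therefore cannot be removed from the general theorem.

## 1 Introduction

A randomized trial reveals the distribution of the outcome $Y(x)$ under each treatment $x$. It does not reveal which outcome under treatment goes with which outcome under control. Questions about individual benefit and harm depend on this pairing, so they need a model.

Dance and Bloem-Reddy (2024) model the pairing by transports $Y(x)=T_{x,x'}(Y(x'))$. They show that coherent transports form a *cocycle*. When the transports belong to a transformation group $\mathbb G$, the cocycle is identifiable exactly when no nontrivial member of $\mathbb G$ preserves the outcome law. No latent noise distribution has to be chosen.

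This leaves the choice of $\mathbb G$. A small group may be unable to connect the observed distributions, while a large one may connect them in several ways. Their solution is the group of triangular monotone increasing (TMI) maps. It connects any two positive densities and is identifiable for every noise law. Its cost is an ordering $Y_1\prec\dots\prec Y_p$ of the outcomes, which is hard to defend for simultaneous measurements such as a panel of biomarkers. They close by asking for identifiable classes that need no such ordering.

It is not obvious that an ordering has anything to do with the problem. Neither identifiability nor expressiveness mentions one, and there are a great many groups of Borel bijections. We show that, with a mild stability condition, these two properties produce an ordering.

### 1.1 Our Contributions

All groups below consist of Borel bijections that preserve null sets. We measure expressiveness by the worst-case mis-specification in a two-arm trial,
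$$
\varepsilon(\mathbb G):=\sup_{P,Q}\ \inf_{g\in\mathbb G}\ \mathrm{TV}(g_\#P,Q)\in[0,1],
$$
where $P$ and $Q$ range over laws with densities.

In Section 2, we review the cocycle framework and existing identification results.

In Section 3, we prove our main result (Theorem 5). If identification is stable at every uniform two-point law and $\varepsilon(\mathbb G)<1/3$, then $\mathbb G$ is triangular and monotone in Borel coordinates indexed by a countable ordinal. The group determines these coordinates up to reflections. We deduce a lower bound on the mis-specification of symmetric models (Corollary 6) and conditions that force scalar rank preservation (Corollary 7).

In Section 4, we consider groups on $\mathbb R^p$ that contain the location-scale maps. If such a group is identifiable at uniform two-point laws and $\varepsilon(\mathbb G)<1$, it consists of TMI maps for one of the $p!$ orderings of the outcomes (Theorem 8).

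In Section 5, we construct for $p\ge3$ a permutation-symmetric group that is identifiable at every law, has $\varepsilon(\mathbb G)=0$, and is triangular in no such coordinates (Theorem 9). The question of Dance and Bloem-Reddy thus has a positive answer for bare identifiability. For expressive models with stable identification, the answer is negative.

All proofs are in Appendix A.

## 2 Background and Limitations of Existing Results

**Setting.** The outcome space $\mathbb Y$ is Polish and carries an atomless Borel probability measure $\mu$. We write $\mathcal P$ for the laws that are absolutely continuous with respect to $\mu$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. On $\mathbb R^p$ we take $\mu=\mathsf N(0,I)$, so that $\mathcal P$ consists of all laws with Lebesgue densities. The measure $\mu$ fixes the null sets and a normalization. It is not a model for the noise.

**Assumption 1.** *$\mathbb G$ is a group of Borel bijections of $\mathbb Y$, and $g_\#\mu$ has the same null sets as $\mu$ for every $g\in\mathbb G$.*

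This assumption is in force throughout. On $\mathbb R^p$, null sets are preserved by diffeomorphisms, by locally bi-Lipschitz homeomorphisms, and by any Borel bijection that transports one positive density to another. We put no topology or measurable structure on $\mathbb G$ itself.

**Counterfactual Cocycles.** A $\mathbb G$-valued cocycle has the form $T_{x,x'}=f_x\circ f_{x'}^{-1}$ with $f_x\in\mathbb G$. It is *adapted* if $T_{x,x'}$ pushes the law of $Y(x')$ to that of $Y(x)$. We call $\mathbb G$ **identifiable at** a law $P$ if
$$
g\in\mathbb G,\quad g_\#P=P\quad\Longrightarrow\quad g=\mathrm{id}\quad P\text{-a.s.}\tag{1}
$$
This is the criterion of Dance and Bloem-Reddy (2024) for uniqueness of the adapted cocycle when one arm has law $P$. Xi and Bloem-Reddy (2023) give a related criterion for latent variable models.

### 2.1 Identification with an Ordering

The TMI transport between two densities is the Knothe–Rosenblatt map (Rosenblatt, 1952; Knothe, 1957). Its uniqueness among triangular maps (Bogachev et al., 2005) underlies identification in bijective causal models and causal normalizing flows (Nasr-Esfahany et al., 2023; Javaloy et al., 2023). Covington and Miller (2026) prove uniqueness for randomized triangular maps on ordered standard Borel spaces. Tan et al. (2026) relax monotonicity within models that share an ordering. These results take triangularity as a hypothesis, so they do not say whether another structure could replace it.

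### 2.2 Identification without an Ordering

Optimal transport maps need no ordering, but they generally fail to compose (Dance and Bloem-Reddy, 2024; De Lara and Ganassali, 2025; Abdelgalil and Georgiou, 2026). Coordinatewise maps and radial maps do form groups of optimal transports (Boissard et al., 2015), although they cannot change, respectively, the copula or the law of the direction.

Another option is to transport every arm from a fixed latent law (Ribeiro et al., 2025). The resulting counterfactuals depend on that law, as shown by Braun et al. (2026), who instead seek identification from covariate heterogeneity. These approaches use information beyond a group and the laws of the arms, and they lie outside the scope of our theorems.

## 3 Stable Identifiability and Triangular Structure

### 3.1 Stability and Mis-specification

Condition (1) concerns an exact match between distributions. Fitting a model produces an approximate match, so one also needs near-solutions to be close to the solution.

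**Definition 1 (Stable Identifiability).** *$\mathbb G$ is **stably identifiable at** $P$ if, for every sequence $g_k\in\mathbb G$,*
$$
(g_k)_\#P\to P\ \text{ weakly}\quad\Longrightarrow\quad g_k\to\mathrm{id}\ \text{ in $P$-probability}.
$$

This is the usual well-separation condition of minimum distance estimation, for the criterion $D(g_\#P,P)$ with any $D$ that metrizes weak convergence. Our main theorem needs it only at **two-point laws**, by which we mean $P=\frac12(\delta_y+\delta_{y'})$ with $y\ne y'$.

Such a law describes a population with two equally common types of unit. Identifiability fails at $P$ exactly when some $g\in\mathbb G$ exchanges $y$ and $y'$. Stable identifiability fails exactly when
$$
\bigl(g_k(y),g_k(y')\bigr)\to(y',y)\quad\text{for some sequence }g_k\in\mathbb G.\tag{2}
$$
In that case, a treatment with no effect cannot be distinguished at any finite measurement precision from one that nearly exchanges the two types.

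TMI maps exclude (2). So does any group of optimal transport maps, since gradients of convex functions satisfy $\langle g(y)-g(y'),y-y'\rangle\ge0$.

**Definition 2 (Worst-case Mis-specification).** $\ \varepsilon(\mathbb G):=\sup_{P,Q\in\mathcal P}\inf_{g\in\mathbb G}\mathrm{TV}(g_\#P,Q)$.

The condition $\varepsilon(\mathbb G)=0$ is universal approximation in total variation. Changing the noise law cannot remove a positive error, because any fitted pair $(P',g_\#P')$ satisfies
$$
\mathrm{TV}(P,P')+\mathrm{TV}(Q,g_\#P')\ge\mathrm{TV}(g_\#P,Q).
$$
The infimum in Definition 2 is 1-Lipschitz in $P$ and in $Q$. On $\mathbb R^p$, the supremum is therefore unchanged if we restrict it to finite Gaussian mixtures.

### 3.2 Triangular Models

Conjugating the TMI group by a diffeomorphism preserves its identifiability and expressiveness. A structure theorem must therefore supply its own coordinates. On a general outcome space it must also allow infinitely many of them.

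For a countable ordinal $\kappa\ge1$, let $\mathbb T_\kappa$ consist of the Borel maps $F$ of $[0,1]^\kappa$ of the form
$$
F(t)_\alpha=F_\alpha(t_{<\alpha},t_\alpha),\qquad\alpha<\kappa,
$$
where each $F_\alpha(t_{<\alpha},\cdot)$ is an increasing homeomorphism of $[0,1]$. For finite $\kappa$, these are the TMI maps of the cube.

**Definition 3 (Triangular Group).** *A **chart** is a Borel map $\Phi=(u_\alpha)_{\alpha<\kappa}:\mathbb Y\to[0,1]^\kappa$ that is injective on a set of full $\mu$-measure and whose coordinates are independent and uniform under $\mu$. The group $\mathbb G$ is **triangular in** $\Phi$ if every $g\in\mathbb G$ satisfies $\Phi\circ g=F\circ\Phi$ $\mu$-a.e. for some $F\in\mathbb T_\kappa$.*

The familiar properties of TMI maps carry over.

**Proposition 4 (Properties of Triangular Groups).**

*(i) $\mathbb T_\kappa$ is a group. It is identifiable at every law and stably identifiable at every two-point law. Its subgroup of maps that preserve Lebesgue null sets has $\varepsilon=0$.*

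*(ii) If $\mathbb G$ is triangular in $\Phi$, then it is identifiable at every $P\in\mathcal P$. If $g\in\mathbb G$ pushes $P\in\mathcal P$ to $Q$, then in the chart $g$ is the Knothe–Rosenblatt map, that is, the a.s. unique member of $\mathbb T_\kappa$ that pushes $\Phi_\#P$ to $\Phi_\#Q$.*

### 3.3 The Structure Theorem

Our main result is a converse. It requires only a fixed level of approximation accuracy, yet its conclusion is exact.

**Theorem 5 (Triangularity of Stable Models).** *Let $\mathbb G$ satisfy Assumption 1.*

*(i) If $\mathbb G$ is stably identifiable at every two-point law and $\varepsilon(\mathbb G)<1/3$, then $\mathbb G$ is triangular in some chart.*

*(ii) If $\mathbb G$ is triangular in a chart and $\varepsilon(\mathbb G)<1/2$, then the chart is unique, up to null sets and replacing some coordinates $u_\alpha$ by $1-u_\alpha$.*

Under (i), the model contains an ordering of features $u_0(Y),u_1(Y),\dots$, whether or not its designer specified one. Treatment preserves each unit's rank in $u_0$, its conditional rank in $u_1$ given $u_0$, and so on. The same features serve for all treatments and all absolutely continuous noise laws. By Proposition 4(i), every countable ordinal $\kappa\geq1$ occurs on some outcome space.

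**Idea of the Proof.** Stability lets us orient pairs of outcomes in a way that the group respects. Call a triple *cyclic* if its three orientations form a cycle. The probability that three independent outcomes form a cyclic triple is unchanged by transport. By Ramsey's theorem, some densities make this probability almost zero.

If cyclic triples had positive measure, we could also build a density from three equal clusters arranged in a cycle. Removing its cycles would require discarding almost a whole cluster, which has mass $1/3$. Since $\varepsilon(\mathbb G)<1/3$, the orientation must be a linear order almost everywhere. Its rank function is $u_0$. We repeat the argument within the level sets of $u_0$, and continue until the features determine the outcome.

Several ingredients have precedents. Cameron (1976) derived order structures for permutation groups that are transitive on unordered finite sets. Passing between finite configurations and sets of positive measure is standard for graph limits (see Janson, 2011). The transfinite tower of factors, built from conditionally independent copies, follows the method of Zimmer (1976) and Furstenberg (1977). Countable ordinals also appear in the lexicographic representation of a given Borel linear order (Harrington et al., 1988).

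**Example 1.** The constant $1/3$ cannot be replaced by any number above $2/3$. Let $\mathbb Y=[0,1]\times\mathbb Z_3$ with the uniform measure. Let $\mathbb G$ consist of the maps $(t,k)\mapsto(h(t),k+j)$, where $h\in\mathbb T_1$ preserves null sets and $j\in\mathbb Z_3$. No sequence satisfies (2).

We can match first marginals to any accuracy using $h$. For conditional probabilities $(p_k)$ and $(q_k)$, the overlap $\sum_k\min(p_{k-j},q_k)$ is at least $\sum_kp_{k-j}q_k$, whose average over $j$ is $1/3$. Hence $\varepsilon(\mathbb G)\le2/3$. However, $(t,k)\mapsto(t,k+1)$ preserves $\mu$, so $\mathbb G$ is not triangular by Proposition 4(ii).

### 3.4 Consequences for Symmetry and Rank Preservation

A model that uses no information about the order of the outcomes should be unchanged when they are relabeled. Uniqueness of the chart limits the symmetries that an expressive model can have.

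**Corollary 6 (Mis-specification of Symmetric Models).** *Let $\mathbb Y=\mathbb R^p$ and let $\mathbb G$ be stably identifiable at every two-point law. If $s\mathbb Gs^{-1}=\mathbb G$ for an orthogonal map $s$ with $s^2\ne\mathrm{id}$, then $\varepsilon(\mathbb G)\ge1/3$. This applies to every permutation-symmetric model with $p\ge3$ and every rotation-symmetric model with $p\ge2$.*

The condition $p\ge3$ is needed for permutations. For two outcomes, the TMI group in the coordinates $(y_1+y_2,\,y_1-y_2)$ is unchanged by exchanging $y_1$ and $y_2$.

Asking for stability at one continuous law narrows the possibilities further.

**Corollary 7 (Scalar Rank Preservation).** *If $\varepsilon(\mathbb G)=0$ and $\mathbb G$ is stably identifiable at $\mu$ and at every two-point law, then $\kappa=1$. That is, up to null sets, every member of $\mathbb G$ is an increasing transformation of one injective scalar index.*

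## 4 Causal Orderings of the Observed Outcomes

The features in Theorem 5 need not be the measured outcomes. We now consider models that include the simplest treatment effects, the location-scale maps
$$
\mathbb D:=\{y\mapsto(a_1y_1+b_1,\dots,a_py_p+b_p):\ a_j>0,\ b_j\in\mathbb R\}.
$$
Any group generated by flow layers that include an elementwise affine layer contains $\mathbb D$. For these models we can drop stability and reach the optimal threshold.

**Theorem 8 (Necessity of a Causal Ordering).** *Let $\mathbb G$ satisfy Assumption 1 on $\mathbb R^p$, contain $\mathbb D$, and be identifiable at every two-point law. If $\varepsilon(\mathbb G)<1$, there is a permutation $\sigma$ such that every $g\in\mathbb G$ has the form*
$$
g(y)_{\sigma(j)}=h_j\bigl(y_{\sigma(1)},\dots,y_{\sigma(j)}\bigr)\quad\text{a.e.},\qquad j=1,\dots,p,\tag{3}
$$
*where $h_j$ is an increasing homeomorphism of $\mathbb R$ in its last argument. If the members of $\mathbb G$ are continuous, this representation holds everywhere.*

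Suppose an identifiable group containing $\mathbb D$ respects no ordering. Then for every $\eta>0$ there are two Gaussian mixtures $P,Q$ with $\mathrm{TV}(g_\#P,Q)>1-\eta$ for all $g\in\mathbb G$.

The proof connects the problem to social choice. An orientation of pairs that is invariant under $\mathbb D$ depends only on which of the two units scores higher on each outcome. It is a voting rule with the $p$ outcomes as voters. We show that $\varepsilon(\mathbb G)<1$ excludes Condorcet cycles. The theorem of Arrow (1951), in the Fourier-analytic form of Kalai (2002), then makes one outcome a dictator. That outcome comes first in the causal ordering, and we repeat the argument conditionally on it.

## 5 An Order-Free Model without Stability

It remains to ask whether identifiability alone could suffice in Theorem 5. It does not, even when required at every noise law.

**Theorem 9 (An Identifiable Order-Free Model).** *For every $p\ge3$, there is a group $\mathbb G$ on $\mathbb R^p$ satisfying Assumption 1 such that:*

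*(i) $s\mathbb Gs^{-1}=\mathbb G$ for every permutation $s$ of the coordinates;*

*(ii) $\mathbb G$ is identifiable at every probability law on $\mathbb R^p$;*

*(iii) $\varepsilon(\mathbb G)=0$.*

*This group is triangular in no chart, and it fails to be stably identifiable at some two-point law.*

The construction encodes each outcome as a Brownian path, using the same Borel isomorphism for all outcomes. The group adds piecewise constant drifts to the $p$ paths, with each piece chosen from their joint past. All outcomes are updated simultaneously, which gives symmetry. Short time steps give universal approximation, and the delay in each step gives identifiability. The encoding is not continuous, and we intend the example to mark the limits of Theorem 5 rather than to serve as an estimator.

## 6 Conclusion

For group-valued cocycles that preserve null sets, stable identification at two-point laws and worst-case error below $1/3$ force a triangular structure. When the model contains location-scale effects, ordinary identification at those laws and any worst-case error below $1$ force an ordering of the observed outcomes. In these settings, avoiding an ordering means accepting substantial mis-specification for some pairs of distributions, or using information from outside the group framework. The results concern which models are available. They give no evidence that a particular ordering is true.

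We have not determined the best constant in Theorem 5(i), which lies in $[1/3,2/3]$. The chart is also only Borel. It would be useful to know whether it must have exactly $p$ coordinates when $\mathbb G$ consists of diffeomorphisms of $\mathbb R^p$.

## Appendix A. Proofs

### A.1 Preliminary Results

A **factor** is a Borel map $\pi:\mathbb Y\to\mathsf Z$ into a standard Borel space such that, for each $g\in\mathbb G$, there is a Borel map $\bar g$ with $\pi\circ g=\bar g\circ\pi$ $\mu$-a.e. Applying this to $g^{-1}$ shows that $\bar g$ is injective on a set of full $\pi_\#\mu$-measure. Throughout this subsection we fix a factor $\pi$.

For $P\in\mathcal P$, let $\bar P=\pi_\#P$ and let $P_z$ be the conditional law given $\pi=z$. If $P$ has $\mu$-density $f_P$, then $\bar P$ has $\bar\mu$-density $\bar f_P(z)=\int f_P\,d\mu_z$, and $P_z=f_P\,\mu_z/\bar f_P(z)$. We set $P_z=\mu_z$ where $\bar f_P(z)=0$. Define
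$$
P^{[n]}:=\int P_z^{\otimes n}\,d\bar P(z),
$$
the law of $n$ conditionally independent outcomes with a common value of $\pi$. It is exchangeable, and $P^{[n]}\ll\mu^{[n]}$.

The group acts on $\mathbb Y^n$ diagonally. Since $\bar g$ is essentially injective, uniqueness of disintegration gives
$$
g_\#P_z=(g_\#P)_{\bar g(z)}\ \text{ for $\bar P$-a.e. }z,\qquad g_\#P^{[n]}=(g_\#P)^{[n]}.\tag{4}
$$
In particular, $\mathbb G$ preserves the null sets of $\mu^{[n]}$.

Call a Borel set $S\subseteq\mathbb Y^n$ *invariant* if every $g\in\mathbb G$ preserves it up to a $\mu^{[n]}$-null set. Call it *symmetric* if the same holds for permutations of the $n$ entries. For invariant $S$, equation (4) gives
$$
(g_\#P)^{[n]}(S)=P^{[n]}(S)\qquad(g\in\mathbb G,\ P\in\mathcal P).\tag{5}
$$

**Lemma 10 (Thickening a Configuration).** *Let $S\subseteq\mathbb Y^n$ be Borel and let $N\ge n$. Suppose that, with positive $\mu^{[N]}$-probability, $(y_{i_1},\dots,y_{i_n})\in S$ for all distinct $i_1,\dots,i_n\le N$. Then for every $\eta>0$ there is $Q\in\mathcal P$ such that, for $\bar Q$-a.e. $z$,*
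$$
Q_z=\frac1N\sum_{i=1}^Nm_{z,i},\qquad(m_{z,i_1}\otimes\dots\otimes m_{z,i_n})(S)>1-\eta\ \text{ for all distinct }i_1,\dots,i_n,
$$
*where the $m_{z,i}$ are probability measures.*

**Proof.** Take a refining sequence of finite Borel partitions that generates the Borel sets of $\mathbb Y$. Let $A_k(y)$ be the cell containing $y$ at stage $k$. For each $z$, martingale convergence gives
$$
\Bigl(\bigotimes_{i=1}^n\mu_z\bigl(\cdot\mid A_k(y_i)\bigr)\Bigr)(S)\longrightarrow\mathbf 1_S(y_1,\dots,y_n)\qquad\mu_z^{\otimes n}\text{-a.e.}
$$
The event in the hypothesis has positive $\mu_z^{\otimes N}$-probability for a set of $z$ of positive measure. For each such $z$, it follows that there are cells $A_1,\dots,A_N$ of positive $\mu_z$-measure for which $m_{z,i}:=\mu_z(\cdot\mid A_i)$ satisfy the required inequalities.

There are only countably many tuples of cells. Hence one tuple works for all $z$ in a Borel set $Z_0$ with $\bar\mu(Z_0)>0$. Take $Q=\int N^{-1}\sum_im_{z,i}\,d\bar\mu(z\mid Z_0)$, which is absolutely continuous with respect to $\mu$. ∎

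**Lemma 11 (Transfer between Laws).** *Let $S\subseteq\mathbb Y^n$ be invariant with $\inf_{P\in\mathcal P}P^{[n]}(S)=0$, and let $\varepsilon(\mathbb G)<c<1$. For every $Q\in\mathcal P$ and $\eta>0$, there is a Borel function $\rho:\mathbb Y\to[0,1]$ such that*
$$
\int\rho\,dQ_z>1-c\qquad\text{and}\qquad\int_S\rho^{\otimes n}\,dQ_z^{\otimes n}<\eta
$$
*for all $z$ in a set of positive $\bar Q$-measure.*

**Proof.** Choose $\delta>0$ with $\varepsilon(\mathbb G)<c-2\delta$, and choose $P\in\mathcal P$ with $P^{[n]}(S)<\eta\delta^n$. By (5), we may replace $P$ by some $g_\#P$ and assume that $\mathrm{TV}(P,Q)<c-2\delta$.

Put $\rho=\min(1,f_P/f_Q)$ on $\{f_Q>0\}$ and $\rho=0$ elsewhere. Then
$$
\int\rho\,dQ=1-\mathrm{TV}(P,Q)>1-c+2\delta.
$$
Since $\rho\le1$, the inequality $\int\rho\,dQ_z>1-c$ holds on a set of $\bar Q$-measure at least $2\delta$.

Let $t(z)=\bar f_P(z)/\bar f_Q(z)$. As $\int t\,d\bar Q\le1$, we have $\bar Q(t>1/\delta)\le\delta$. There is thus a set $Z_1$ with $\bar Q(Z_1)\ge\delta$ on which $\int\rho\,dQ_z>1-c$ and $t\le1/\delta$.

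From $\rho f_Q\le f_P$ we get $\rho\,Q_z\le t(z)P_z$. Therefore
$$
\int_{Z_1}\int_S\rho^{\otimes n}\,dQ_z^{\otimes n}\,d\bar Q(z)\le\delta^{1-n}\int t(z)P_z^{\otimes n}(S)\,d\bar Q(z)\le\delta^{1-n}P^{[n]}(S)<\eta\delta.
$$
The inner integral is thus below $\eta$ on a subset of $Z_1$ of positive measure. ∎

**Lemma 12 (Zero–One Law).** *If $n\ge2$ and $\varepsilon(\mathbb G)<1/n$, then every symmetric invariant set $S\subseteq\mathbb Y^n$ has $\mu^{[n]}(S)\in\{0,1\}$.*

**Proof.** After a null modification, $S$ is exactly symmetric. Given $(y_1,\dots,y_M)$, colour each $n$-element set of indices according to whether the corresponding tuple lies in $S$ or in $S^c$. Ramsey's theorem states that, for each $N$ and all sufficiently large $M$, some $N$ indices have all their $n$-element subsets of one colour.

By exchangeability, the first $N$ indices have this property with positive probability. One of the two colours does so for infinitely many $N$. Replacing $S$ by its complement if necessary, assume that this colour is $S^c$.

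Apply Lemma 10 to $S^c$. Among $n$ independent uniform draws from $\{1,\dots,N\}$, a repetition has probability at most $n^2/N$. The resulting law $P$ therefore has $P^{[n]}(S)\le\eta+n^2/N$. It follows that $\inf_PP^{[n]}(S)=0$.

We claim that $\mu^{[n]}(S)=0$. Suppose otherwise, and fix $c$ with $\varepsilon(\mathbb G)<c<1/n$. For $\eta>0$, apply Lemma 10 to $S$ with $N=n$ to obtain $Q$. Then apply Lemma 11 to obtain $\rho$ and a point $z$ at which the conclusions of both lemmas hold.

Since $m_{z,i}\le nQ_z$, we have $\int(1-\rho)\,dm_{z,i}<nc$ for every $i$. Hence
$$
\eta>\int_S\rho^{\otimes n}\,dQ_z^{\otimes n}\ge n^{-n}\int_S\rho^{\otimes n}\,d(m_{z,1}\otimes\dots\otimes m_{z,n})\ge n^{-n}\bigl((1-nc)^n-\eta\bigr).
$$
This is false for small $\eta$. ∎

An **orientation over $\pi$** is a Borel relation $\prec$ such that exactly one of $y\prec y'$ and $y'\prec y$ holds for $\mu^{[2]}$-a.e. pair. A triple is **cyclic** if its entries can be labeled so that $y\prec y'\prec y''\prec y$.

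**Lemma 13 (Adding a Coordinate).** *Let $\prec$ be an invariant orientation over $\pi$ whose cyclic triples are $\mu^{[3]}$-null. Define*
$$
u(y):=\mu_{\pi(y)}\{y':y'\prec y\}.
$$
*Under $\mu$, the variable $u$ is uniform on $[0,1]$ and independent of $\pi$. For $g\in\mathbb G$ and $\nu=(g^{-1})_\#\mu$,*
$$
u(g(y))=F_g\bigl(\pi(y),u(y)\bigr)\quad\mu\text{-a.e.},\qquad F_g(z,t):=\nu_z(u\le t).\tag{6}
$$
*For a.e. $z$, the map $F_g(z,\cdot)$ is an increasing homeomorphism of $[0,1]$. In particular, $(\pi,u)$ is a factor.*

**Proof.** The function $u$ is Borel. For a.e. $z$, independent draws $y_0,\dots,y_k$ from $\mu_z$ a.s. have every pair oriented and no cyclic triple. They are therefore linearly ordered. By exchangeability,
$$
\int u^k\,d\mu_z=\Pr(y_1\prec y_0,\dots,y_k\prec y_0)=\frac1{k+1}.
$$
These are the moments of the uniform law, which proves the first claim.

For $\mu^{[2]}$-a.e. pair with $y'\prec y$, almost every predecessor of $y'$ in the same fibre is a predecessor of $y$, since otherwise the triple is cyclic. Thus $u(y')\le u(y)$. Ties have probability zero, so
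$$
y'\prec y\iff u(y')<u(y)\qquad\mu^{[2]}\text{-a.e.}\tag{7}
$$

By Assumption 1, $\nu_z$ and $\mu_z$ are equivalent for a.e. $z$. Using (4), invariance and (7) in turn, we obtain for a.e. $y$, with $z=\pi(y)$,
$$
u(g(y))=\nu_z\{y':g(y')\prec g(y)\}=\nu_z\{y':y'\prec y\}=\nu_z\{y':u(y')<u(y)\}.
$$
The law of $u$ under $\nu_z$ is equivalent to Lebesgue measure on $[0,1]$. This proves (6) and the claim about $F_g$. ∎

### A.2 Proofs for Section 3

**Proof [Proposition 4].** Each $F\in\mathbb T_\kappa$ can be inverted one coordinate at a time, by transfinite recursion. The same applies to its truncation to any initial segment of coordinates. Inverses of Borel bijections between standard Borel spaces are Borel (Kechris, 1995, Corollary 15.2), so $F^{-1}\in\mathbb T_\kappa$. Closure under composition is immediate.

Suppose $F_\#P=P$ and, inductively, $F(t)_\beta=t_\beta$ $P$-a.s. for all $\beta<\alpha$. Then $h=F_\alpha(z,\cdot)$ preserves the conditional law of $t_\alpha$ given $t_{<\alpha}=z$, for a.e. $z$. For each rational $q$, the intervals $\{r<q\}$ and $\{h(r)<q\}$ are nested and have equal conditional probability. They therefore agree a.s., so $h(r)=r$ a.s. As $\kappa$ is countable, induction proves identifiability.

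If $t\ne t'$ first differ at $\alpha$, say with $t_\alpha<t'_\alpha$, then $F(t)_\alpha<F(t')_\alpha$ for every $F$. This excludes (2).

Positive continuous densities that depend on finitely many coordinates are dense in total variation among all densities. Any two of them are connected by a finite-dimensional Knothe–Rosenblatt map, extended by the identity. This map lies in $\mathbb T_\kappa$ and preserves null sets, which proves (i).

Part (ii) follows from identifiability of the group $\mathbb T_\kappa$ at $\Phi_\#P$ and the essential injectivity of $\Phi$. ∎

A **tournament** is an irreflexive relation under which exactly one of $y\prec y'$ and $y'\prec y$ holds for every $y\ne y'$. The next lemma is the only use of stability in Theorem 5.

**Lemma 14 (Invariant Tournaments).** *If $\mathbb G$ is stably identifiable at every two-point law, then every countable subgroup $\mathbb H$ preserves a Borel tournament on $\mathbb Y$.*

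**Proof.** Let $(W_k)$ be a countable base for the topology of $\mathbb Y^2$. Define $I(y,y')\in\{0,1\}^{\mathbb N}$ by setting $I_k(y,y')=1$ exactly when $(h(y),h(y'))\in W_k$ for some $h\in\mathbb H$. The map $I$ is Borel and constant on $\mathbb H$-orbits.

Let $y\ne y'$. Since (2) is excluded, some $W_k$ contains $(y',y)$ and misses the orbit of $(y,y')$. Hence $I(y,y')\ne I(y',y)$. Declare $y\prec y'$ when $I(y,y')$ precedes $I(y',y)$ lexicographically. ∎

**Proof [Theorem 5].** *(i)* Choose $c$ with $\varepsilon(\mathbb G)<c<1/3$, and choose a countable subset of $\mathcal P$ that is dense in total variation. For each pair $P,Q$ in this subset, choose $g\in\mathbb G$ with $\mathrm{TV}(g_\#P,Q)<c$. These maps generate a countable subgroup $\mathbb H$ with $\varepsilon(\mathbb H)\le c$. Let $\prec$ be its tournament from Lemma 14.

Let $\pi$ be any factor for $\mathbb G$, and hence for $\mathbb H$. We show that either $\pi$ is essentially injective or Lemma 13 applies to $\mathbb G$ and $\prec$. All three uses of Lemma 12 below are for the group $\mathbb H$.

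*Step 1: the fibres.* The diagonal of $\mathbb Y^2$ is symmetric and invariant, so its $\mu^{[2]}$-measure is $0$ or $1$. If it is $1$, almost every $\mu_z$ is a point mass. Then $\pi$ is injective on the full-measure set $\{y:\mu_{\pi(y)}=\delta_y\}$. Assume from now on that the measure is $0$, so that $\prec$ is an orientation over $\pi$.

*Step 2: invariance under $\mathbb G$.* Fix $g\in\mathbb G$. Let $\prec'$ be a Borel tournament preserved by the countable group generated by $\mathbb H$ and $g$. The set of pairs on which $\prec$ and $\prec'$ agree is symmetric and $\mathbb H$-invariant. By Lemma 12, $\prec$ coincides $\mu^{[2]}$-a.e. with $\prec'$ or with its reverse. In both cases, $g$ preserves $\prec$ up to a null set.

*Step 3: absence of cycles.* The set of cyclic triples is symmetric and $\mathbb H$-invariant, so its $\mu^{[3]}$-measure is $0$ or $1$. If it were $1$, all four triples in a $\mu^{[4]}$-typical quadruple would be cyclic. But the first point has the same orientation relative to two of the other three, and those three points do not form a cycle. The measure is therefore $0$, and Lemma 13 applies.

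*Step 4: iteration.* Let $\pi_0$ be constant. Suppose that $u_\beta$ has been defined for all $\beta<\alpha$, where $\alpha$ is countable, and put $\pi_\alpha=(u_\beta)_{\beta<\alpha}$. This is a factor by (6). The same holds at limit ordinals, since each $g$ contributes only countably many exceptional null sets. If $\pi_\alpha$ is essentially injective, stop. Otherwise, let $u_\alpha$ be the coordinate supplied by Lemma 13.

Each $u_\alpha$ is uniform and independent of its predecessors. The functions $u_\alpha-\frac12$ are thus nonzero and mutually orthogonal in the separable space $L^2(\mu)$. Hence the recursion stops at a countable ordinal $\kappa$. We have $\kappa\ge1$ because $\mu$ is atomless.

The map $\Phi=\pi_\kappa$ is a chart. For each $g$, equation (6) supplies the coordinate functions of a member of $\mathbb T_\kappa$, once we redefine $F_g(z,\cdot)$ as the identity on a Borel null set of $z$. Thus $\mathbb G$ is triangular in $\Phi$.

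*(ii)* Let $(u_\alpha)_{\alpha<\kappa}$ and $(v_\alpha)_{\alpha<\kappa'}$ be two such charts. Suppose inductively that they agree up to reflections below $\alpha$. They then define the same factor at stage $\alpha$, up to relabeling its values. If one chart ends there, the conditional laws are point masses and the other ends too.

Otherwise, $u_\alpha(y)<u_\alpha(y')$ and $v_\alpha(y)<v_\alpha(y')$ are invariant orientations over this factor. Their agreement set is symmetric and invariant. By Lemma 12 with $n=2$, they are a.e. equal or a.e. opposite. A conditionally uniform variable equals its own conditional rank, so $v_\alpha=u_\alpha$ a.e. or $v_\alpha=1-u_\alpha$ a.e. ∎

**Proof [Corollary 6].** Suppose $\varepsilon(\mathbb G)<1/3$, and let $\Phi$ be the chart from Theorem 5(i). The map $s$ preserves $\mu$ and normalizes $\mathbb G$, so $\mathbb G$ is also triangular in the chart $\Phi\circ s$. By Theorem 5(ii), each $u_\alpha\circ s$ equals $u_\alpha$ or $1-u_\alpha$ a.e. Hence $\Phi\circ s^2=\Phi$ a.e., and $s^2=\mathrm{id}$ a.e. Since $s$ is linear, this is a contradiction. The final claims follow by taking $s$ to be a 3-cycle or a quarter turn. ∎

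**Proof [Corollary 7].** Take the chart constructed above and suppose $\kappa\ge2$. Let $r_k(t)=\operatorname{sign}\sin(2^k\pi t)$ and put
$$
Q_k=\bigl(1+\tfrac12r_k(u_0)r_1(u_1)\bigr)\mu.
$$
The functions $r_k(u_0)r_1(u_1)$ are orthonormal, so $Q_k\to\mu$ weakly. Choose $h_k\in\mathbb G$ such that $\nu_k=(h_k)_\#\mu$ satisfies $\mathrm{TV}(\nu_k,Q_k)\to0$. Stability at $\mu$ gives $h_k\to\mathrm{id}$ in $\mu$-probability.

For every continuous $v:\mathbb Y\to[0,1]$, we have $\int|u_1-v|\,d\nu_k\le\frac32\int|u_1-v|\,d\mu+o(1)$. Approximating $u_1$ in $L^1(\mu)$ by such functions yields
$$
\int|u_1-u_1\circ h_k^{-1}|\,d\nu_k=\int|u_1\circ h_k-u_1|\,d\mu\longrightarrow0.\tag{8}
$$

By (6), $u_1\circ h_k^{-1}$ is the conditional distribution function of $u_1$ given $u_0$ under $\nu_k$, evaluated at $u_1$. Under $Q_k$, that distribution function is $t+\frac12r_k(u_0)\min(t,1-t)$. The two distribution functions differ by at most the total variation between the conditional laws, whose $\nu_k$-average is at most $2\,\mathrm{TV}(\nu_k,Q_k)$. The left side of (8) therefore tends to $\frac12\int_0^1\min(t,1-t)\,dt=\frac18$, a contradiction. ∎

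### A.3 Proofs for Section 4

**Proof [Theorem 8].** The orbits of $\mathbb D$ on pairs of distinct points are indexed by the sign vector $\operatorname{sign}(y'-y)\in\{-1,0,1\}^p\setminus\{0\}$. Hence $\mathbb G$ has finitely many orbits on such pairs, each a union of sign classes.

No orbit equals its own reversal, because a map exchanging $y$ and $y'$ would violate (1). Choose one orbit from each pair of mutually reversed orbits. Their union is a Borel tournament $\prec$ that is preserved by $\mathbb G$ and depends only on signs.

Suppose that $\sigma(1),\dots,\sigma(j)$ have been chosen, with $0\le j<p$, and that (3) holds for these coordinates. Then $\pi(y)=(y_{\sigma(1)},\dots,y_{\sigma(j)})$ is a factor. Its fibres are copies of $\mathbb R^m$, where $m=p-j$, each with the standard Gaussian law $\gamma$.

Let $C$ be the invariant set of cyclic triples. Its restriction to a fibre is a set $C_0\subseteq(\mathbb R^m)^3$ that does not depend on the fibre. The set $C_0$ is preserved by common translations and positive dilations of the three points.

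*Step 1: a set of positive measure with almost no cycles.* Let $P$ be Gaussian in the chosen coordinates and, independently, uniform on $\bigcup_{k=1}^N(k,k+1)^m$ in the others. Three points of one fibre that lie in different cubes form a coordinatewise increasing chain. All three increasing pairs have the same sign vector, so the triple is not cyclic. Thus $P^{[3]}(C)\le3/N$.

Fix $c$ with $\varepsilon(\mathbb G)<c<1$. Lemma 11 with $Q=\mu$ gives, on restriction to suitable fibres, functions $\rho_k:\mathbb R^m\to[0,1]$ such that
$$
\int\rho_k\,d\gamma>1-c,\qquad\int_{C_0}\rho_k^{\otimes3}\,d\gamma^{\otimes3}\to0.
$$
Pass to a subsequence with a weak-* limit $\rho$ in $L^\infty(\gamma)$. Then $\rho_k^{\otimes3}\to\rho^{\otimes3}$ weak-*, since the sequence is bounded and product functions span a dense subspace of $L^1(\gamma^{\otimes3})$. Hence $A=\{\rho>0\}$ has positive measure, while $A^3\cap C_0$ is null.

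*Step 2: no cycles without ties.* Suppose $C_0$ contains a triple whose three points have distinct values in every coordinate. Then it contains a bounded open neighbourhood $U$ of that triple. It also contains $(a,a,a)+rU$ for all $a\in\mathbb R^m$ and $r>0$.

Take $a$ to be a Lebesgue density point of $A$. As $r\downarrow0$, the proportion of $(a,a,a)+rU$ lying in $A^3$ tends to one. This contradicts Step 1.

*Step 3: one coordinate decides.* On pairs in a common fibre that differ in all $m$ coordinates, write
$$
y\prec y'\iff\phi(\operatorname{sign}(y'-y))=1
$$
for an odd function $\phi:\{\pm1\}^m\to\{\pm1\}$. We use the calculation of Kalai (2002).

Let $(a_i,b_i,c_i)$, for $i\le m$, be independent and uniform on the six nonconstant triples of signs. Every value of $(a,b,c)$ arises as the signs of $(y'-y,\,y''-y',\,y-y'')$ for a triple without ties. By Step 2, the values $\phi(a),\phi(b),\phi(c)$ are never all equal. Any two of $a_i,b_i,c_i$ have correlation $-1/3$. In terms of the Fourier–Walsh coefficients of $\phi$, it follows that
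$$
0=\Pr\bigl(\phi(a)=\phi(b)=\phi(c)\bigr)=\frac14+\frac34\sum_{I\subseteq\{1,\dots,m\}}\hat\phi(I)^2\Bigl(-\frac13\Bigr)^{|I|}.
$$
The squared coefficients sum to one. Also $(-1/3)^{|I|}\ge-1/3$, with equality only when $|I|=1$. Hence $\phi$ is linear. A linear function with values in $\{\pm1\}$ has the form $\phi(a)=\pm a_i$.

Let $\sigma(j+1)$ be the index of this outcome. The relation $y_{\sigma(j+1)}<y'_{\sigma(j+1)}$ is then an invariant orientation over $\pi$ with no cycles. Its rank function in Lemma 13 is the normal distribution function of $y_{\sigma(j+1)}$. Equation (6) gives (3) for $j+1$, which completes the induction.

Finally, suppose that all members of $\mathbb G$ are continuous. By continuity, $g(y)_{\sigma(j)}$ depends only on $y_{\sigma(1)},\dots,y_{\sigma(j)}$ everywhere, and is nondecreasing in the last of these. The same holds for $g^{-1}$. Each truncation of $g$ is therefore a bijection, so each section $h_j(y_{\sigma(1)},\dots,y_{\sigma(j-1)},\cdot)$ is an increasing homeomorphism. ∎

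### A.4 Proofs for Section 5

**Proof [Theorem 9].** Any two atomless probability measures on standard Borel spaces are related by a Borel isomorphism (Kechris, 1995, Theorem 17.41). Choose one that sends $(\mathbb R,\mathsf N(0,1))$ to one-dimensional Wiener space on $[0,1]$, and apply it to each coordinate. This identifies $(\mathbb R^p,\mu)$ with the space of continuous paths $w:[0,1]\to\mathbb R^p$ starting at zero, under Wiener measure. The identification commutes with coordinate permutations, so we may work on path space.

Let $\mathbb G$ consist of the maps
$$
g_b(w)(t)=w(t)-\int_0^tb_r(w)\,dr,\qquad b_r(w)=\sum_{j=1}^J\beta_j\bigl(w|_{[0,t_{j-1}]}\bigr)\mathbf 1_{(t_{j-1},t_j]}(r).
$$
Here $0=t_0<\dots<t_J=1$ is any finite partition, and the $\beta_j$ are bounded Borel functions with values in $\mathbb R^p$.

Passing to a common refinement shows that this set is closed under composition. One can recover $w$ from $g_b(w)$ one interval at a time, and the inverse has the same form. Thus $\mathbb G$ is a group of Borel bijections. Property (i) is immediate.

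Girsanov's theorem (Karatzas and Shreve, 1991, Section 3.5) gives
$$
(g_b^{-1})_\#\mu=\mathcal E(b)\,\mu,\qquad\mathcal E(b):=\exp\Bigl(\int_0^1b_r\cdot dw(r)-\frac12\int_0^1|b_r|^2\,dr\Bigr).
$$
This verifies Assumption 1.

For (ii), suppose $(g_b)_\#P=P$ and, inductively, that $\beta_1,\dots,\beta_{j-1}$ vanish $P$-a.s. Then $g_b$ a.s. fixes $w|_{[0,t_{j-1}]}$. The conditional law of $w(t_j)$ given this restriction is therefore invariant under translation by $-(t_j-t_{j-1})\beta_j$. No probability law on $\mathbb R^p$ is invariant under a nonzero translation, so $\beta_j=0$ a.s. Induction gives $g_b=\mathrm{id}$ $P$-a.s.

For (iii), let $f$ be a $\mu$-density that is bounded above and away from zero. By the martingale representation theorem (Karatzas and Shreve, 1991, Section 3.4), the Brownian martingale $M_t=\mathbb E_\mu[f\mid\mathcal F_t]$ equals $1+\int_0^tH_r\cdot dw(r)$ for a square-integrable predictable process $H$. Itô's formula gives $f=\mathcal E(b)$, where $b=H/M$ is also square-integrable.

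Approximate $b$ in $L^2(dr\otimes\mu)$ by bounded simple processes $b^{(k)}$ of the form above. Then $\mathcal E(b^{(k)})\to f$ in probability. All these functions are probability densities, so the convergence holds in $L^1(\mu)$ by Scheffé's lemma. Densities such as $f$ are dense in $\mathcal P$, and hence so is the orbit of $\mu$.

Given $P,Q\in\mathcal P$, choose $g,h\in\mathbb G$ with $g_\#\mu$ close to $P$ and $h_\#\mu$ close to $Q$. Then $(h\circ g^{-1})_\#P$ is close to $Q$. Thus $\varepsilon(\mathbb G)=0$.

If $\mathbb G$ were triangular in a chart, Theorem 5(ii) would force $s^2=\mathrm{id}$ for a 3-cycle $s$, as in the proof of Corollary 6. This is false, so no such chart exists. By Theorem 5(i), stable identifiability must fail at some two-point law. ∎
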